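# Polynomial Time Learning of Congruential Multiple Context-Free Languages by Rule Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka and Clark proved that congruential multiple context-free grammars of bounded dimension and rank are learnable in polynomial time from a minimally adequate teacher. We give a simpler proof. The learner conjectures every rule that can be written with substrings of its positive counter-examples. On a negative counter-example it reads each line of a derivation as a string, and deletes the rule at the first step that leaves the target language. Every target rule needed for the examples appears in the conjecture under a renaming and is never deleted. No observation table or stored context is needed.

## 1 Introduction

In a multiple context-free grammar (MCFG) [1], a nonterminal generates tuples of strings. The grammar is *congruential* if any two tuples generated by one nonterminal can replace each other in every context without affecting membership in the language. All nonempty-string regular languages have such grammars, and so do some non-context-free languages, such as $L_c=\{\,wcwc \mid w\in\{a,b\}^*\,\}$. Extending Clark's result for the context-free case [2], Yoshinaka and Clark [3] showed that, for fixed dimension and rank, these languages can be learned in polynomial time from Angluin's minimally adequate teacher (MAT) [4].

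Their learner approximates the congruence on tuples by observation tables. It uses one type of rule to decompose tuples and another to identify tuples with equal rows. An induction shows that the two types together simulate the target grammar. A negative counter-example is processed by a recursive descent through its derivation tree, with a case for each type of rule and a search through the children of each branching node. The descent assembles a context that refines a table. Later accounts of this distributional method include [5, 6].

We show that there is no need to approximate the congruence. Consider the target $\{\,a^nb^n\mid n\ge1\,\}$ and a conjecture whose nonterminals are strings in brackets. Suppose that it overgenerates by the derivation

$$[\![ab]\!]\Rightarrow a[\![ab]\!]b\Rightarrow aa[\![ab]\!]b\Rightarrow aaabb .$$

Erasing the brackets gives $ab,\ aabb,\ aaabb,\ aaabb$. Membership queries show that the second step leaves the language, so its rule $[\![ab]\!]\to a[\![ab]\!]$ should be deleted. On the other hand, name each nonterminal of a congruential target grammar after anything it generates. No step by a renamed target rule can leave the language, so no such rule is ever deleted. The learner can therefore start from *all* rules that can be written with the substrings it has seen, and let the counter-examples remove them one at a time. The proof consists of these two observations and a count of the rules.

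The ingredients have precedents. Adding candidate rules freely and removing those blamed for an error goes back to Shapiro [7]. It was applied to grammars by Angluin [8], whose teacher answers queries about nonterminals, and by Ishizaka [9] for simple deterministic languages. Yokomori [10] used it for nondeterministic automata. Naming nonterminals by substrings is standard in distributional learning [11, 5]. Looking for the place where a sequence of membership answers changes is the device of Rivest and Schapire [12], and [3] uses it among the children of one node. Kanazawa and Kappé [13, Lemma 14] replace the nonterminals of sentential forms by representative strings, in order to test whether a given grammar respects a congruence. Our count of positive counter-examples is the one in [3].

The contribution here is to combine these ideas into a proof without the tables, the two rule types, the simulation induction or the recursive construction of contexts. We do not even need the lemma that the functions of an MCFG preserve congruence. The language class, the queries and the polynomial time guarantee are those of [3, Theorem 2]. Our learner may ask more equivalence queries, and the optional Section 3.6 recovers the original bound on their number.

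Section 2 gives the definitions and two standard facts, with proofs. Section 3 proves the theorem, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. For $D\subseteq\Sigma^*$, let $\mathrm{Sub}(D)$ be the set of all substrings, possibly empty, of members of $D$.

An *$m$-word*, or *multiword* of dimension $m\ge1$, is a tuple $\boldsymbol u=\langle u_1,\dots,u_m\rangle$ of nonempty strings. An *$m$-context* is a string $\mathsf x=x_0\square x_1\cdots\square x_m$, where $x_i\in\Sigma^*$ and $\square\notin\Sigma$. We put

$$\mathsf x\odot\boldsymbol u=x_0u_1x_1\cdots u_mx_m,\qquad L/\boldsymbol u=\{\,\mathsf x\mid \mathsf x\text{ is an $m$-context and }\mathsf x\odot\boldsymbol u\in L\,\}.$$

### 2.2 Linear Regular Functions

As in [3], all functions are linear regular, $\lambda$-free and non-permuting. This means the following. A *function* $f$ of *rank* $n\ge0$, with argument dimensions $m_1,\dots,m_n$ and result dimension $m$, is given by a tuple $\langle\alpha_1,\dots,\alpha_m\rangle$ of nonempty strings over $\Sigma$ and the variables $z_{ij}$ ($1\le i\le n$, $1\le j\le m_i$). In $\alpha_1\cdots\alpha_m$ every variable occurs exactly once, and $z_{ij}$ precedes $z_{i(j+1)}$. The multiword $f(\boldsymbol u_1,\dots,\boldsymbol u_n)$ is obtained by substituting the $j$th component of $\boldsymbol u_i$ for $z_{ij}$. A function of rank $0$ is just a multiword.

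Cutting the $\alpha_k$ at their variables leaves $m+\sum_i m_i$ possibly empty strings over $\Sigma$, which we call the *segments* of $f$.

A *term* is an expression $f(t_1,\dots,t_n)$, where $f$ has rank $n\ge0$ and the $t_i$ are terms of the appropriate dimensions. Evaluating it gives a multiword, its *value*.

**Lemma 1.** *Fix an occurrence of a subterm $s$, of dimension $m$, in a term with value $\langle w\rangle$. There is an $m$-context $\mathsf x$ such that, when $s$ is replaced by any term whose value is an $m$-word $\boldsymbol u$, the whole term has value $\langle\mathsf x\odot\boldsymbol u\rangle$. In particular, the components of the value of $s$, and the segments of its outermost function, are substrings of $w$.*

*Proof.* Evaluate the term with a tuple of $m$ fresh letters in place of $s$. Each function above $s$ keeps every fresh letter exactly once and preserves their order. Replacing these letters by $\square$ in the result gives $\mathsf x$. For the last assertion, replace $s$ by itself. $\square$

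### 2.3 Multiple Context-Free Grammars

An *MCFG* $G$ has a finite set of nonterminals, each with a dimension, a set of *initial* nonterminals of dimension $1$, and a finite set $P$ of *rules* $A\to f(B_1,\dots,B_n)$, in which the dimensions of $A,B_1,\dots,B_n$ match those of $f$. Its size $\|G\|\ge|P|$ is the total length of its rules, with their functions written out. The class $\mathbb G(p,r)$ consists of the MCFGs with all dimensions at most $p$ and all ranks at most $r$. Throughout, $p,r\ge1$ are fixed, and constants and exponents may depend on them.

A *sentential form* is a term in which nonterminals are also allowed as leaves. We write $t\Rightarrow t'$ if $t'$ results from $t$ by replacing one occurrence of a nonterminal by the right side of one of its rules. Let $\mathcal L(G,A)$ be the set of values of the nonterminal-free terms derivable from $A$. A *derivation of $w$* is a sequence $t_0\Rightarrow\dots\Rightarrow t_N$ from an initial nonterminal to a nonterminal-free term with value $\langle w\rangle$. The language $\mathcal L(G)$ consists of the strings that have a derivation. This is the usual definition by derivation trees, with the tree grown one node at a time.

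Like [3], we need a polynomial time parser [1]. We include the usual argument because we want a derivation to be written out.

**Lemma 2.** *Given $G\in\mathbb G(p,r)$ and $w\in\mathcal L(G)$, a derivation of $w$ can be computed in time polynomial in $\|G\|$ and $|w|$.*

*Proof.* An *item* is a pair $(A,\boldsymbol u)$, where $A$ occurs in a rule and $\boldsymbol u$ is a multiword of the same dimension whose components are substrings of $w$. There are $M\le\|G\|\,|w|^{2p}$ items. As long as some rule $A\to f(B_1,\dots,B_n)$, $n\ge0$, and marked items $(B_i,\boldsymbol u_i)$ give an unmarked item $(A,f(\boldsymbol u_1,\dots,\boldsymbol u_n))$, mark it and record the rule and items used. This takes at most $M+1$ searches through at most $|P|M^r$ combinations.

By Lemma 1, every node of a derivation tree for $w$ gives an item. These are all marked, from the leaves upwards, so $(S,\langle w\rangle)$ is marked for some initial $S$. Unfold its record into a tree. No item repeats on a branch, because records refer to items marked earlier. There are at most $|w|$ leaves, because each contributes a letter of its own to $w$. So the tree has at most $M|w|$ nodes, and applying its rules from the root downwards gives the derivation. $\square$

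### 2.4 Congruential Multiple Context-Free Grammars

**Definition 1 ([3]).** An MCFG $G$ is *congruential* if $\mathcal L(G)/\boldsymbol u=\mathcal L(G)/\boldsymbol v$ whenever $\boldsymbol u,\boldsymbol v\in\mathcal L(G,A)$ for one nonterminal $A$. We write $\mathbb{CG}(p,r)$ for the congruential members of $\mathbb G(p,r)$.

## 3 Learning Congruential Grammars by Rule Elimination

### 3.1 Minimally Adequate Teacher

Let $G_*\in\mathbb{CG}(p,r)$ be any grammar for the target language $L_*$, and let $P_*$ be its set of rules. A *membership query* (MQ) asks whether a string belongs to $L_*$. An *equivalence query* (EQ) submits a grammar $\hat G$. The teacher accepts if $\mathcal L(\hat G)=L_*$. Otherwise it returns a counter-example, which is *positive* if it lies in $L_*-\mathcal L(\hat G)$ and *negative* if it lies in $\mathcal L(\hat G)-L_*$. As in [3], $\hat G$ need not be congruential. Time is measured in terms of $\|G_*\|$ and the length $\ell$ of the longest counter-example.

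### 3.2 Hypotheses

The learner stores the set $D$ of its positive counter-examples and a set $R$ of deleted rules. It has a nonterminal $[\![\boldsymbol v]\!]$, of the same dimension as $\boldsymbol v$, for each multiword $\boldsymbol v$ of dimension at most $p$ with components in $\mathrm{Sub}(D)$. A *candidate* is any rule

$$[\![\boldsymbol v]\!]\to f([\![\boldsymbol v_1]\!],\dots,[\![\boldsymbol v_n]\!]),\qquad 0\le n\le r, \tag{1}$$

over these nonterminals in which all segments of $f$ belong to $\mathrm{Sub}(D)$. Apart from matching dimensions, no relation between the two sides is required.

The rules of the hypothesis $\mathcal G(D,R)\in\mathbb G(p,r)$ are the candidates outside $R$. Its initial nonterminals are the $[\![\langle v\rangle]\!]$ with $v\in L_*$, which are found by MQs.

**Lemma 3.** *There are $O(|\mathrm{Sub}(D)|^{2p(r+1)})$ candidates. For any set $R$ of candidates, $\mathcal G(D,R)$ can be computed in time polynomial in $|D|$ and $\ell$.*

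*Proof.* There are constantly many choices for the rank, the dimensions and the arrangement of the variables. It remains to choose, from $\mathrm{Sub}(D)$, at most $p(r+1)$ segments and at most $p(r+1)$ components of $\boldsymbol v,\boldsymbol v_1,\dots,\boldsymbol v_n$. Since $|\mathrm{Sub}(D)|\le1+|D|\ell^2$, all choices can be listed in polynomial time. $\square$

Call the rule (1) *correct* if $L_*/\boldsymbol v=L_*/f(\boldsymbol v_1,\dots,\boldsymbol v_n)$, and *incorrect* otherwise. This property does not depend on $D$ or $R$.

### 3.3 Undergeneralization

For the analysis, fix a derivation in $G_*$ of each $w\in L_*$. Let $P_*(w)$ be the set of rules it uses, and put $P_*(D)=\bigcup_{d\in D}P_*(d)$.

**Lemma 4.** *Suppose that every rule in $R$ is incorrect. If $w\in L_*$ and $P_*(w)\subseteq P_*(D)$, then $w\in\mathcal L(\mathcal G(D,R))$.*

*Proof.* For each nonterminal $A$ occurring in the fixed derivations of members of $D$, choose one occurrence. Let $\boldsymbol v_A\in\mathcal L(G_*,A)$ be the value of the subterm derived from it. Renaming each $A$ to $[\![\boldsymbol v_A]\!]$ turns a rule $A\to f(B_1,\dots,B_n)$ of $P_*(D)$ into

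$$[\![\boldsymbol v_A]\!]\to f([\![\boldsymbol v_{B_1}]\!],\dots,[\![\boldsymbol v_{B_n}]\!]).$$

This is a candidate by Lemma 1. Both $\boldsymbol v_A$ and $f(\boldsymbol v_{B_1},\dots,\boldsymbol v_{B_n})$ lie in $\mathcal L(G_*,A)$, so by Definition 1 the rule is correct, and hence is not in $R$. If $A$ is initial, the single component of $\boldsymbol v_A$ is in $L_*$, so $[\![\boldsymbol v_A]\!]$ is initial. Thus the renaming, which need not be injective, turns the fixed derivation of $w$ into a derivation of $w$ in $\mathcal G(D,R)$. $\square$

### 3.4 Overgeneralization

Given a negative counter-example $w$ to $\hat G=\mathcal G(D,R)$, compute a derivation $t_0\Rightarrow\dots\Rightarrow t_N$ of $w$ in $\hat G$. Erase the brackets in $t_i$, that is, replace every nonterminal $[\![\boldsymbol v]\!]$ by the constant $\boldsymbol v$, and let $\langle w_i\rangle$ be the value of the resulting term. Using MQs, find the least $i$ with $w_i\notin L_*$. Let $\mathrm{Blame}(\hat G,w)$ be the rule applied in $t_{i-1}\Rightarrow t_i$.

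**Lemma 5.** *$\mathrm{Blame}(\hat G,w)$ is an incorrect rule of $\hat G$. It is computed in time polynomial in $|D|$ and $\ell$.*

*Proof.* We have $w_0\in L_*$ because $t_0$ is initial, and $w_N=w\notin L_*$. So $i$ exists and is positive. Write the rule as in (1). With brackets erased, step $i$ replaces a subterm $\boldsymbol v$ by $f(\boldsymbol v_1,\dots,\boldsymbol v_n)$. Lemma 1 gives a context $\mathsf x$ with

$$\mathsf x\odot\boldsymbol v=w_{i-1}\in L_*,\qquad \mathsf x\odot f(\boldsymbol v_1,\dots,\boldsymbol v_n)=w_i\notin L_*. \tag{2}$$

Hence the rule is incorrect. By Lemmas 2 and 3 the derivation is written out in polynomial time. Since functions do not copy, each $w_i$ is no longer than the written form of $t_i$. $\square$

*Example 1.* Let $L_*=L_c$, $D=\{acac\}$ and $R=\varnothing$. Let $f,g,h$ send $\langle z_1,z_2\rangle$ to $\langle z_1z_2\rangle$, $\langle az_1,az_2\rangle$ and $\langle az_1,z_2\rangle$, respectively, and write $C=[\![\langle c,c\rangle]\!]$. The negative counter-example $aacac$ has the derivation

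$$[\![\langle acac\rangle]\!]\Rightarrow f(C)\Rightarrow f(g(C))\Rightarrow f(g(h(C)))\Rightarrow f(g(h(\langle c,c\rangle))).$$

The strings $w_i$ are $acac,\ cc,\ acac,\ aacac,\ aacac$. The third step leaves $L_c$, so $C\to h(C)$ is blamed.

### 3.5 Algorithm

**Algorithm 1.** Learning by rule elimination

```
D := ∅;  R := ∅
while the EQ on Ĝ := G(D, R) returns a counter-example w do
    if w ∈ L* (one MQ) then add w to D
    else add Blame(Ĝ, w) to R
output Ĝ
```

**Theorem 1.** *Fix $p,r\ge1$. For every $G_*\in\mathbb{CG}(p,r)$ and every minimally adequate teacher for $L_*=\mathcal L(G_*)$, Algorithm 1 outputs a grammar in $\mathbb G(p,r)$ for $L_*$. Its running time is polynomial in $\|G_*\|$ and the length $\ell$ of the longest counter-example.*

*Proof.* By Lemma 5, $R$ contains only incorrect rules. By Lemma 4, each positive counter-example therefore strictly enlarges $P_*(D)$. So there are at most $|P_*|$ of them, and $|\mathrm{Sub}(D)|\le1+|P_*|\ell^2$ throughout.

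Each negative counter-example adds a new rule to $R$. As $D$ only grows, all these rules are candidates for the final value of $D$. By Lemma 3 there are $O\big((1+|P_*|\ell^2)^{2p(r+1)}\big)$ of them.

The loop thus ends after polynomially many rounds, and it ends only when the teacher accepts. Each round takes polynomial time by Lemmas 3 and 5. $\square$

### 3.6 Slight Enhancement

The theorem is now proved. For comparison with [3], we show that its sharper bound on the number of EQs can also be obtained from Lemma 5. We borrow from [3] the idea of keeping contexts, so that one counter-example deletes many rules.

**Proposition 1.** *A variant of Algorithm 1 learns $L_*$ in polynomial time from at most $|P_*|$ positive and $O(|P_*|\ell^{2p})$ negative counter-examples.*

*Proof.* Let $K$ be the set of multiwords $\boldsymbol v$ of dimension at most $p$ such that $\mathsf x\odot\boldsymbol v\in D$ for some $\mathsf x$. Counting endpoints of components gives $|K|=O(|D|\ell^{2p})$. Say that an $m$-context *separates* two $m$-words $\boldsymbol u,\boldsymbol v$ if it lies in exactly one of $L_*/\boldsymbol u$ and $L_*/\boldsymbol v$.

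Instead of $R$, store the set $X$ of the contexts in (2), computed as in Lemma 1. Keep the candidate (1) if and only if $\boldsymbol v$, all $\boldsymbol v_i$ and $f(\boldsymbol v_1,\dots,\boldsymbol v_n)$ lie in $K$, and no member of $X$ separates $\boldsymbol v$ from $f(\boldsymbol v_1,\dots,\boldsymbol v_n)$. MQs decide the last condition.

For a rule $A\to f(B_1,\dots,B_n)$ of $P_*(D)$, let $\boldsymbol v_1,\dots,\boldsymbol v_n$ be the values of its arguments at one of its uses for $D$. By Lemma 1, $\boldsymbol v_i\in K\cap\mathcal L(G_*,B_i)$ and $f(\boldsymbol v_1,\dots,\boldsymbol v_n)\in K\cap\mathcal L(G_*,A)$. For every $\boldsymbol v$ in the nonempty set $K\cap\mathcal L(G_*,A)$, the rule (1) is then correct, and so is kept. Hence the hypothesis can follow any derivation by rules of $P_*(D)$ step by step, representing each occurrence of a nonterminal $A$ by some member of $K\cap\mathcal L(G_*,A)$. Representatives of initial nonterminals are initial. So the conclusion of Lemma 4 still holds, and there are at most $|P_*|$ positive counter-examples.

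By (2), each context added to $X$ separates two members of $K$ that no earlier one separates. It therefore strictly refines the partition of the final $K$ by dimension and behaviour on $X$. This happens at most $|K|$ times. Each round still takes polynomial time. $\square$

## 4 Conclusion

The theorem of Yoshinaka and Clark follows from two properties of grammars whose nonterminals are named by multiwords. A derivation of a wrong string exposes a wrong rule when its brackets are erased. A congruential grammar has only correct rules, whichever of their yields are chosen to name its nonterminals. The second property is the only use of congruentiality in the proof of Theorem 1.

As in [3], the exponent of the running time depends on $p$ and $r$, and the hypotheses need not be congruential. Kanazawa and Kappé [13] ask, for the context-free case, whether the learner can be adapted to submit only congruential grammars. The argument given here does not answer that question.
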